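\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,hyperref,algorithm,algpseudocode}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Robust Multi-target Regression with Few Features: A Dichotomy at $p=2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An unsquared $\ell_p$ loss protects multi-target regression from outlying responses, but it couples the targets. We study the cost of minimizing $\sum_{i=1}^n\|\Theta x_i-y_i\|_p$ over $\Theta\in\R^{N\times k}$ to high accuracy, for fixed $p$, by randomized algorithms in exact real arithmetic. For $1<p\le2$ we give an algorithm with running time $\Ot(nNk^{5/2+2/p})$, which is nearly linear in the input size for fixed $k$. It also handles any nonnegative convex regularizer, through $\Ot(k^{1/2+2/p})$ calls to a solver for the regularized, weighted $p$-th power loss. For $2<p<\infty$ we obtain the running time $\Ot(k^{O(1)}(nN+\min\{n,N\}^3))$, and we show that the threshold $p=2$ is not an artifact. For $p>2$ and $k=2$, instances with $n,N\le m$ can be solved in time $\Ot(m^2)$ if and only if the same holds for every polynomially conditioned $\ell_p$ regression problem with $m$ nonzero entries. No such algorithm for sparse regression is known.
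\end{abstract}

\section{Introduction}\label{sec:intro}
Multi-target regression fits a linear map $\Theta\in\R^{N\times k}$ to $n$ samples with features $x_i\in\R^k$ and responses $y_i\in\R^N$. Under the Mean Squared Error (MSE), the $N$ targets can be fitted separately, in total time $O(nNk+nk^2)$. A standard way to limit the influence of outlying responses~\cite{nie,mkyi} is to solve instead
\begin{equation}\label{eq:problem}
\min_{\Theta\in\R^{N\times k}}\ f(\Theta)\triangleq\sum_{i=1}^n\|\Theta x_i-y_i\|_p+G(\Theta),
\end{equation}
where $G$ is a convex regularizer. For $p=1$ the loss still splits across targets. For $p>1$, the $p$-th root ties all targets together.

Moharrer, Kamran, Yeh and Ioannidis~\cite{mkyi} advocate such losses for arbitrary $p$, and train non-convex models with them by Model-Based Optimization (MBO)~\cite{ochs}. Each MBO iteration minimizes a convex sum of $\ell_p$ norms, and Prob.~\eqref{eq:problem} is the basic instance of this sub-problem. Their solver, a stochastic variant of ADMM, has error $O(\log T/T)$ after $T$ steps under a strongly convex regularizer. Its cost is therefore polynomial in $1/\eps$, where $\eps$ is the accuracy. General-purpose methods reduce this to $\log(1/\eps)$, but lose a polynomial factor in the size of the data.

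This leaves a basic question: \emph{for which $p$ can the robust loss be minimized about as fast as the MSE?} We study it when $k$ is small and both $n$ and $N$ are large, as is the case for the decoder of an auto-encoder or for one factor of a low-rank factorization. To our knowledge, the only published nearly linear, high-accuracy algorithm in this regime with $1<p<\infty$ is that of Cohen et al.~\cite{clmps}. It computes the Euclidean geometric median, where $k=1$ and $p=2$.

Our contributions are as follows. In all of them $p$ is fixed, algorithms are randomized, and real arithmetic has unit cost.
\begin{itemize}
\item For $1<p\le2$ and $G=0$, we solve Prob.~\eqref{eq:problem} to relative accuracy $\eps$ in time $\Ot(nNk^{5/2+2/p})$. For any closed convex $G\ge0$, we reduce it to $\Ot(k^{1/2+2/p})$ weighted problems in which the $p$-th root is absent (Theorem~\ref{thm:small}). Up to logarithms, this number depends on neither $n$, $N$, nor $\eps$.
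\item For $2<p<\infty$ and $G=0$, we solve it in time $\Ot(k^{O(1)}(nN+\min\{n,N\}^3))$, where the exponent of $k$ depends on $p$ (Theorem~\ref{thm:large}). For fixed $k$, this is nearly linear whenever one of $n,N$ is at least the square of the other.
\item For $2<p<\infty$ and $G=0$, we identify the obstacle in the square case. For every $a\ge2$, instances with $n,N\le m$ and $k=2$ can be solved in time $\Ot(m^a)$ if and only if general, polynomially conditioned $\ell_p$ regression with $m$ nonzeros can (Theorem~\ref{thm:equiv}). Nearly linear time would thus yield a quadratic-time algorithm for sparse $\ell_p$ regression, which is open.
\end{itemize}

The reason for the threshold is as follows. The targets decouple once the norm of each residual is known, so the task is to find $n$ scales. For $p\le2$, uniform convexity makes this search well conditioned outside a subspace of dimension $O(k)$, however many targets there are. For $p>2$, a sample whose response is very large on two targets barely sees the others. Such samples act as wires between targets, and two features suffice to wire up any linear circuit.

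We discuss earlier work in Sec.~\ref{sec:related} and fix the setting in Sec.~\ref{sec:setting}. Sec.~\ref{sec:path} gives an outer iteration that works for all $p$. Sections~\ref{sec:small} and~\ref{sec:large} treat $p\le2$ and $p>2$, and Sec.~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Related Work}\label{sec:related}
\noindent\textbf{Sums of Norms.} Reweighting goes back to Weiszfeld, and has been adapted to $\ell_p$ distances~\cite{mv} and to multi-target regression~\cite{nie}. Multiplicative weights~\cite{cmmp} and block Lewis weights~\cite{mo,ovs} give fast algorithms for sums of Euclidean norms, with polynomial dependence on $1/\eps$. At high accuracy, the interior point method of Xue and Ye~\cite{xy} handles every $p$, with a number of Newton steps polynomial in the problem size. For fixed $k$, cutting planes~\cite{lsw} over the parameters or over the scales take time $\Ot(nN\min\{n,N\})$.

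The closest work is that of Cohen et al.~\cite{clmps}, who obtain $O(nN\log^3(n/\eps))$ for $k=1$, $p=2$. They follow a central path and search along the single ill-conditioned direction of the Hessian. We borrow the idea of isolating bad directions. Their analysis needs a stable Hessian that is close to a multiple of the identity minus a rank-one matrix, and this fails for $p\ne2$. We work with the scales instead, and do not use Hessian stability.

\noindent\textbf{Single-target $\ell_p$ Regression.} Our barrier is a variational form of the Lewis weight barrier of Lee and Sidford~\cite{ls}. For $p>2$, our local model follows the iterative refinement method of Adil et al.~\cite{akps}. High-accuracy regression for $1<p\le2$ takes input-sparsity time plus a term polynomial in the number of variables~\cite{jlls}, and we use this as a subroutine. For a general matrix with $m$ nonzeros and $p>2$, time $\Ot(m^{2.38})$ is known~\cite{akps}, and sparsity gives some improvement~\cite{gpv}. We know of no $\Ot(m^2)$ bound for any fixed $p>2$.

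\noindent\textbf{Hardness of Structured Problems.} Kyng and Zhang~\cite{kz} showed that two-commodity Laplacian systems are as hard as general linear systems. Our addition gate follows their idea. What is new in our reduction is that unsquared $\ell_p$ losses with two shared features can simulate such constraints when $p>2$.

\section{Robust Multi-target Regression and Applications}\label{sec:setting}
\noindent\textbf{Notations.} We fix $p\in(1,\infty)$ and let $p'=p/(p-1)$. We write $\|\cdot\|$ for the $\ell_p$ norm and $|\cdot|$ for the Euclidean norm. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$, including those in exponents, depend only on $p$. The symbol $\poly$ stands for $(nN/\eps)^{O(1)}$, and $\Ot$ hides powers of $\log(nN/\eps)$. Let
\[
\varphi(u)=\tfrac1p\|u\|^p,\qquad D(u,v)=\varphi(u)-\varphi(v)-\ip{\nabla\varphi(v)}{u-v},
\]
and $\omega(x)=x-1-\log x$. For $u\ne0$ let $u^\sharp=\nabla\varphi(u)/\|u\|^p$, so that $\ip{u^\sharp}{u}=1$ and $\|u^\sharp\|_{p'}=1/\|u\|$. We set $0^\sharp=0$.

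\noindent\textbf{Problem and Model.} We count arithmetic operations, comparisons, powers, logarithms and random draws on real numbers. ``With high probability'' means with probability $1-1/\poly$. The vectors $x_i$ are nonzero and span $\R^k$, which is no restriction when $G=0$. The regularizer $G$ is closed, convex and nonnegative, and may take the value $+\infty$. We write $r_i=\Theta x_i-y_i$ and $f^*=\min f$.

We are given $\Theta^0$ with $0<f(\Theta^0)<\infty$, and we rescale so that $f(\Theta^0)=1$. The goal is a point with $f(\Theta)\le f^*+\eps$. When $G=0$ we take $\Theta^0$ to be the least squares solution. Comparison of norms gives $f(\Theta^0)\le nNf^*$, so replacing $\eps$ by $\eps/(nN)$ yields relative accuracy $\eps$.

\noindent\textbf{Applications.} Besides linear multi-target regression, Prob.~\eqref{eq:problem} is the MBO sub-problem of~\cite{mkyi} for any block of parameters that acts linearly on $k$ features. Examples are a linear output layer of a network, a linear decoder applied to $k$-dimensional embeddings, and the basis matrix of a rank-$k$ factorization. In these cases $G$ collects the regularizer, the constraints and the proximal term.

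\section{Robust Regression via Reweighting}\label{sec:path}
We give each sample a scale $t_i>0$, write $u_i=r_i/t_i$, and define the jointly convex function
\begin{equation}\label{eq:F}
F(\Theta,t)=G(\Theta)+\sum_{i}\Big(t_i\varphi(u_i)+\frac{t_i}{p'}\Big).
\end{equation}
By Young's inequality, $\inf_tF(\Theta,t)=f(\Theta)$. We call the minimization of $F(\cdot,t)$ for fixed $t$ the \emph{weighted problem}. For $p=2$ it is a weighted MSE problem. If $G$ is a sum over the rows of $\Theta$, as for ridge, lasso, box constraints and the proximal term, it splits into $N$ convex problems in $k$ variables.

Let $q=\lceil\log_2n\rceil+3$. For an invertible $k\times k$ matrix $B$, define weights and a barrier by
\[
\tau_i=\big(|Bx_i|/t_i\big)^q,\qquad \beta(B,t)=\frac1q\sum_i\tau_i-\log|\det B|.
\]
For $\mu>0$ and a \emph{triple} $z=(\Theta,B,t)$, let
\[
\Psi_\mu(z)=F(\Theta,t)+\mu\beta(B,t),\qquad\gap_\mu(z)=\Psi_\mu(z)-\min\Psi_\mu.
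\]
Stars denote quantities at a minimizer $z^*$ of $\Psi_\mu$. We have
\begin{equation}\label{eq:S}
\frac{\partial\Psi_\mu}{\partial t_i}=\frac{1-S_i}{p'},\qquad S_i\triangleq\|u_i\|^p+\frac{p'\mu\tau_i}{t_i}.
\end{equation}
A triple is \emph{balanced} if $S_i\in[1/2,2]$ for all $i$. Any triple can be balanced without increasing $\Psi_\mu$. Indeed, $S_i$ decreases in $t_i$, and the root of $S_i=1$ is within a factor $2$ of $\max\{\|r_i\|,(p'\mu|Bx_i|^q)^{1/(q+1)}\}$. Bisection gives an interval around this root on which $S_i\in[1/2,2]$, and we project $t_i$ onto it.

With a sufficiently small $c_0=c_0(p)>0$, set
\[
\bar p=\max\{p,2\},\qquad\delta=c_0\,k^{1-\bar p/2}q^{-2},\qquad\alpha=\sqrt{\delta/(8k)},\qquad\gamma=\delta\mu.
\]
The barrier ensures that a small gap determines \emph{every} scale up to a constant factor.

\begin{proposition}\label{prop:stable}
If $\gap_\mu(z)\le\gamma$, then $\|r_i-r_i^*\|\le t_i^*/4$ for all $i$, and the singular values of $B(B^*)^{-1}$ lie in $[e^{-1/(4q)},e^{1/(4q)}]$. If $z$ is also balanced, then $1/16\le t_i/t_i^*\le8$ for all $i$.
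\end{proposition}

\begin{proposition}\label{prop:path}
(a) For $\mu=2/\delta$, a triple with $\gap_\mu\le\delta\mu$ can be computed in time $\Ot(nNk+nk^2)$.
(b) If $\gap_\mu(z)\le\delta\mu/4$ and $\mu'=\mu/(1+\alpha)$, then $\gap_{\mu'}(z)\le\delta\mu'$.
(c) If $\gap_\mu(z)\le\delta\mu$, then $f(\Theta)\le F(\Theta,t)\le f^*+3k\mu$.
\end{proposition}

We prove both propositions in Appendix~\ref{app:path}. They reduce the problem to shrinking the gap by a factor of $4$. A \emph{step with gain $\eta$} is a randomized procedure that takes a balanced triple with $\gap_\mu\le\gamma$ and never increases $\Psi_\mu$. If $\gap_\mu\ge\gamma/4$, it must decrease $\Psi_\mu$ by $\eta\gamma$ with probability at least $1/2$.

\begin{algorithm}[t]
\caption{Reweighting along the central path}\label{alg:path}
\begin{algorithmic}[1]
\State Set $\mu:=2/\delta$ and compute $z$ by Proposition~\ref{prop:path}(a)
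\While{$\mu>\eps/(3k)$}
\State Repeat $\Ot(1/\eta)$ times: balance $z$, then apply a step with gain $\eta$
\State $\mu:=\mu/(1+\alpha)$
\EndWhile
\State \textbf{Return} $\Theta$
\end{algorithmic}
\end{algorithm}

By Proposition~\ref{prop:path} and a Chernoff bound, Alg.~\ref{alg:path} returns a point with $f(\Theta)\le f^*+\eps$ with high probability, after $\Ot(\sqrt{k/\delta}/\eta)$ steps. Throughout, $\gamma\ge1/\poly$, and part (c) gives $\sum_it_i\le p'F(\Theta,t)\le\poly$. We call an error \emph{negligible} if it can be made $1/\poly$, for a polynomial of our choice, at polylogarithmic cost.

\section{Nearly Linear Time for $1<p\le2$}\label{sec:small}
Let $\Phi(t)=\min_{\Theta,B}\Psi_\mu(\Theta,B,t)$. This function is convex (App.~\ref{app:path}), and evaluating it takes one weighted problem and one Lewis weight computation. We describe a change of scales by a vector $h\in\R^n$, writing $t(1+h)$ for the coordinatewise product.

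\subsection{The Slow Subspace}
Equip $\R^n$ with the norm $|a|_t=(\sum_it_ia_i^2)^{1/2}$, and let $\Lambda=k^{1/p-1/2}$. The distance to the optimal scales can be far larger than $\sqrt\gamma$ in this norm. The next proposition shows that the excess lies in a small subspace, which we can compute without knowing the optimum.

\begin{proposition}\label{prop:slow}
Let $1<p\le2$, and let $z$ be balanced with $\gap_\mu(z)\le\gamma$. In time $\Ot(nNk^2)$ one can draw a subspace $V\subseteq\R^n$ of dimension $O(k)$ such that, with probability at least $3/4$, the vector $h$ defined by $t^*=t(1+h)$ satisfies
\[
h=v+e,\qquad v\in V,\qquad|e|_t\lesssim\Lambda\sqrt\gamma,\qquad\|e\|_\infty\lesssim\Lambda.
\]
\end{proposition}

\subsection{The Inner Step}
The step computes two candidates, each up to negligible error and each over the box $\|h\|_\infty\le1/(2q)$:
\begin{enumerate}
\item[(A)] It minimizes $\Psi_\mu(\Theta,B,t(1+h))$ over $h$. This is separable.
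\item[(B)] It minimizes $\Phi(t(1+h))$ over $h\in V$, by cutting planes in $O(k)$ dimensions.
\end{enumerate}
It returns the best of these two triples and its input.

\subsection{Convergence}
\begin{theorem}\label{thm:small}
Fix $p\in(1,2]$ and let $G\ge0$ be closed and convex. With high probability, Alg.~\ref{alg:path} with the step above returns $\Theta$ with $f(\Theta)\le f^*+\eps f(\Theta^0)$. It solves $\Ot(k^{1/2+2/p})$ weighted problems, each to additive accuracy $f(\Theta^0)/\poly$, and performs $\Ot(k^{1/2+2/p}(nNk+nk^2))$ other operations.

If $G=0$, a point with $f(\Theta)\le(1+\eps)f^*$ is found with high probability in total time
\[
\Ot\big(k^{1/2+2/p}(nNk+nk^2+Nk^3)\big)\le\Ot\big(nNk^{5/2+2/p}\big).
\]
\end{theorem}

We prove Proposition~\ref{prop:slow} and Theorem~\ref{thm:small} in Appendix~\ref{app:small}. When $N\ge k$ and $n\ge k^2$, the running time for $G=0$ is $\Ot(k^{1/2+2/p})$ times the $O(nNk)$ cost of the MSE.

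\section{The Regime $p>2$}\label{sec:large}
In this section $G=0$. For $p>2$ the curvature of $\varphi$ vanishes on small coordinates, and the argument for Proposition~\ref{prop:slow} no longer applies.

\subsection{Reduction to Sparse Problems}
We instead compress the $nN$ terms of a local model to about $n+N$ terms. The variables of the model are $\zeta=(\Delta,h)$, where $\Delta$ is a change in $\Theta$. They form \emph{blocks}, namely the rows $\Delta_j$ of $\Delta$ and the entries $h_i$. A \emph{mixed problem} asks to minimize, up to negligible error,
\begin{equation}\label{eq:mixed}
J(\zeta)=\ip g\zeta+|\zeta|^2/U+|C_2\zeta|^2+\|C_p\zeta\|^p,
\end{equation}
where $U\le\poly$ and all entries of $g,C_2,C_p$ are at most $\poly$ in magnitude.

\begin{proposition}\label{prop:sparse}
For $p>2$ and $G=0$, there is a step with gain $1/\Ot(k^{O(1)})$ that performs $\Ot(k^{O(1)}nN)$ operations and solves $\Ot(1)$ mixed problems. Each of these has $\Ot(k^{O(1)}(n+N))$ nonzero coefficients. Moreover, there is a set $S$ of $O(k\log2k)$ samples such that, apart from the entries $h_S$, each row of $C_2$ or $C_p$ involves at most one block $\Delta_j$ and at most one block $h_i$.
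\end{proposition}

Eliminating the blocks on the larger side gives the following bound.

\begin{theorem}\label{thm:large}
Fix $p\in(2,\infty)$ and let $G=0$. A point with $f(\Theta)\le(1+\eps)f^*$ can be found with high probability in time $\Ot\big(k^{O(1)}(nN+\min\{n,N\}^3)\big)$.
\end{theorem}

The proofs are in Appendix~\ref{app:large}.

\subsection{Equivalence with Sparse $\ell_p$ Regression}
An instance of \emph{sparse $\ell_p$ regression} consists of a matrix $A$ with at most $m$ rows and at most $m$ nonzero entries, a vector $b$, and a number $U\ge m+1$. All entries of $A$ and $b$ are at most $U$ in magnitude, and $|Az|\ge|z|/U$ for all $z$. The task is to find $z$ with $\|Az-b\|\le\min_{z'}\|Az'-b\|+1/U$.

\begin{theorem}\label{thm:equiv}
Fix $p\in(2,\infty)$ and $a\ge2$. For randomized algorithms that succeed with high probability, the following are equivalent.
\begin{enumerate}
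\item[(i)] Prob.~\eqref{eq:problem} with $G=0$, $k=2$ and $n,N\le m$ can be solved to relative accuracy $\eps$ in time $m^a\polylog(m/\eps)$.
\item[(ii)] Prob.~\eqref{eq:problem} with $G=0$, any $k$, and $n,N\le m$ can be solved to relative accuracy $\eps$ in time $k^{C}m^a\polylog(m/\eps)$, for some $C=C(p,a)$.
\item[(iii)] Sparse $\ell_p$ regression can be solved in time $m^a\polylog U$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:equiv} in Appendix~\ref{app:equiv}. It has two consequences. First, (iii) holds for $a=2.38$~\cite{akps}, so (ii) does too, which improves on Theorem~\ref{thm:large} for square instances. Second, statements (i) and (ii) with $a=2$ are true for $1<p\le2$ by Theorem~\ref{thm:small}, whereas for each $p>2$ they are equivalent to quadratic-time sparse regression. This is an equivalence with an open problem, not an unconditional lower bound.

\section{Conclusion}\label{sec:conclusion}
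With a fixed number of features, unsquared $\ell_p$ regression can be solved in nearly linear time for $1<p\le2$. For $p>2$, its square case has the same complexity as general sparse $\ell_p$ regression. We have not optimized the dependence on $k$ or analyzed bit complexity, and Theorem~\ref{thm:equiv} gives no hardness for $k=1$. Our results also do not cover the MBO sub-problem obtained by linearizing all layers of a deep model at once. Extending them to that setting is a natural next question.

\begin{thebibliography}{99}
\bibitem{akps} Adil, D., Kyng, R., Peng, R., Sachdeva, S.: Iterative refinement for $\ell_p$-norm regression. In: SODA (2019)
\bibitem{bp} Benedek, A., Panzone, R.: The spaces $L^p$, with mixed norm. Duke Math. J. 28 (1961)
\bibitem{cmmp} Chin, H.H., Madry, A., Miller, G.L., Peng, R.: Runtime guarantees for regression problems. In: ITCS (2013)
\bibitem{clmps} Cohen, M.B., Lee, Y.T., Miller, G., Pachocki, J., Sidford, A.: Geometric median in nearly linear time. In: STOC (2016)
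\bibitem{cp} Cohen, M.B., Peng, R.: $\ell_p$ row sampling by Lewis weights. In: STOC (2015)
\bibitem{flps} Fazel, M., Lee, Y.T., Padmanabhan, S., Sidford, A.: Computing Lewis weights to high precision. In: SODA (2022)
\bibitem{gpv} Ghadiri, M., Peng, R., Vempala, S.: Faster $p$-norm regression using sparsity. arXiv:2109.11537 (2021)
\bibitem{hmt} Halko, N., Martinsson, P.G., Tropp, J.A.: Finding structure with randomness. SIAM Review 53 (2011)
\bibitem{jlls} Jambulapati, A., Lee, J.R., Liu, Y.P., Sidford, A.: Sparsifying generalized linear models. In: STOC (2024), arXiv:2311.18145
\bibitem{klmms} Kapralov, M., Lee, Y.T., Musco, C., Musco, C., Sidford, A.: Single pass spectral sparsification in dynamic streams. In: FOCS (2014)
\bibitem{kz} Kyng, R., Zhang, P.: Hardness results for structured linear systems. In: FOCS (2017)
\bibitem{ls} Lee, Y.T., Sidford, A.: Solving linear programs with $\Ot(\sqrt{\mathrm{rank}})$ linear system solves. arXiv:1910.08033 (2019)
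\bibitem{lsw} Lee, Y.T., Sidford, A., Wong, S.C.: A faster cutting plane method and its implications for combinatorial and convex optimization. In: FOCS (2015)
\bibitem{lewis} Lewis, D.R.: Finite dimensional subspaces of $L_p$. Studia Math. 63 (1978)
\bibitem{lmp} Li, M., Miller, G.L., Peng, R.: Iterative row sampling. In: FOCS (2013)
\bibitem{mo} Manoj, N.S., Ovsiankin, M.: The change-of-measure method, block Lewis weights, and approximating matrix block norms. In: SODA (2025)
\bibitem{mkyi} Moharrer, A., Kamran, K., Yeh, E., Ioannidis, S.: Robust regression via model based methods. In: ECML PKDD (2021), arXiv:2106.10759
\bibitem{mv} Morris, J.G., Verdini, W.A.: Minisum $l_p$ distance location problems solved via a perturbed problem and Weiszfeld's algorithm. Oper. Res. 27 (1979)
\bibitem{nie} Nie, F., Huang, H., Cai, X., Ding, C.: Efficient and robust feature selection via joint $\ell_{2,1}$-norms minimization. In: NIPS (2010)
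\bibitem{ochs} Ochs, P., Fadili, J., Brox, T.: Non-smooth non-convex Bregman minimization: unification and new algorithms. J. Optim. Theory Appl. 181 (2019)
\bibitem{ovs} Ovsiankin, M.: Computation and applications of Euclidean and normed representations of massive data. arXiv:2609.06329 (2026)
\bibitem{ss} Spielman, D.A., Srivastava, N.: Graph sparsification by effective resistances. SIAM J. Comput. 40 (2011)
\bibitem{xy} Xue, G., Ye, Y.: An efficient algorithm for minimizing a sum of $p$-norms. SIAM J. Optim. 10 (2000)
\end{thebibliography}

\appendix
\section{Standard Tools}\label{app:tools}
Taylor's formula gives $D(v+e,v)=(p-1)\int_0^1(1-s)\sum_j|v_j+se_j|^{p-2}e_j^2\,ds$. Hence, using H\"older's inequality in the first case,
\begin{align}
D(u,v)&\gtrsim\|u-v\|^2&&\text{if }p\le2\text{ and }\|u\|,\|v\|\le4,\label{eq:Dsmall}\\
D(v+e,v)&\asymp\textstyle\sum_j\big(|v_j|^{p-2}e_j^2+|e_j|^p\big)&&\text{if }p\ge2.\label{eq:Dlarge}
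\end{align}
For $t>0$, $u=r/t$ and any $v$, the definition of $D$ gives
\begin{equation}\label{eq:persp}
t\varphi(u)=\ip{\nabla\varphi(v)}{r}-t\|v\|^p/p'+tD(u,v).
\end{equation}

\begin{fact}[Lewis position~\cite{lewis,cp,flps}]\label{f:lewis}
Let $a_1,\dots,a_n$ be nonzero and span $\R^k$, and let $1/2\le\nu=O(\log2n)$. The function $\frac1\nu\sum_i|Ba_i|^\nu-\log|\det B|$ has compact sublevel sets among invertible matrices. A minimizer $\hat B$ satisfies $\sum_iw_i\hat a_i\hat a_i^\top=I$, where $w_i=|\hat Ba_i|^\nu$ and $\hat a_i=\hat Ba_i/|\hat Ba_i|$. The weights $w_i$ can be computed to relative error $\xi$ in time $nk^2\polylog(n/\xi)$.
\end{fact}
Since $(\hat B^\top\hat B)^{-1}=\sum_iw_i^{1-2/\nu}a_ia_i^\top$, we also obtain a matrix $B$ such that $B\hat B^{-1}$ has singular values $1\pm O(\xi)$.

\begin{fact}[Cutting planes~\cite{lsw}]\label{f:cut}
Let a convex set in $\R^d$ have a separation oracle, contain a ball of radius $1/U$, and lie in the ball of radius $U$ about the origin. Let a convex function vary by at most $U$ on this set. Given an oracle for values up to error $\xi$ and for $\xi$-subgradients, the function can be minimized to error $O(\xi)$, with high probability, using $d\polylog(dU/\xi)$ oracle calls and $d^3\polylog(dU/\xi)$ other operations.
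\end{fact}

\begin{fact}[Range finding~{\cite[Thm.~10.6]{hmt}}]\label{f:range}
Let $K$ be an operator on a Euclidean space, and let $r\ge2$. Let $\Gamma$ be the orthogonal projection onto the span of the images of $2r+1$ independent standard Gaussian vectors under the adjoint of $K$. Then $\mathbb E\|K(I-\Gamma)\|_{\rm op}\le6\|K\|_{\rm HS}/\sqrt r$.
\end{fact}

\begin{fact}[Row sampling~\cite{ss,lmp,klmms}]\label{f:sample}
Let $C$ have $d$ columns, and let its dimensions and entries be at most $U$ in magnitude. With high probability, one can find a matrix $\tilde C$ of $d\polylog U$ rescaled rows of $C$ such that $\tilde C^\top\tilde C+I/U$ and $C^\top C+I/U$ are within a factor $2$ in the semidefinite order. This takes $(\operatorname{nnz}(C)+d)\polylog U$ operations and $\polylog U$ linear solves to accuracy $U^{-O(1)}$. The systems have the form $C'^\top C'+\lambda I$, where $\lambda\ge1/U$, the matrix $C'$ consists of $d\polylog U$ rescaled rows of $C$, and all entries are $U^{O(1)}$.
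\end{fact}
The procedure halves $\lambda$ repeatedly, each time sampling by leverage scores estimated from the previous sample through a random projection.

\begin{fact}[{\cite[Thm.~1.2]{jlls}}]\label{f:reg}
For fixed $1<p\le2$, an $\ell_p$ regression problem with $n$ rows and $k$ variables can be solved to relative error $\xi$, with high probability, in time $(nk+k^3)\polylog(n/\xi)$.
\end{fact}

\section{Proofs of Propositions~\ref{prop:stable} and~\ref{prop:path}}\label{app:path}
\begin{lemma}\label{lem:barrier}
Fix $\hat t$, let $\hat B$ minimize $\beta(\cdot,\hat t)$, and put $a_i=\hat Bx_i/\hat t_i$ and $\hat\tau_i=|a_i|^q$. Then $\sum_i\hat\tau_i=k$, $|a_i|\le1$, and $\sum_i\hat\tau_ia_ia_i^\top\succeq I/8$. For all $\Delta\in\R^{N\times k}$,
\begin{equation}\label{eq:sup}
\max_i\|\Delta x_i/\hat t_i\|^2\le8\sum_i\hat\tau_i\|\Delta x_i/\hat t_i\|^2.
\end{equation}
For any $(B,t)$, let $\rho_i=t_i/\hat t_i$ and let $\sigma_1,\dots,\sigma_k$ be the singular values of $B\hat B^{-1}$. Then
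\begin{align}
\beta(B,t)-\beta(\hat B,\hat t)&\ge-\textstyle\sum_i\hat\tau_i\log\rho_i,\label{eq:b1}\\
\beta(B,t)-\beta(\hat B,\hat t)&\ge-\textstyle\sum_i\hat\tau_i(\rho_i-1)+2\sum_l\omega(\sqrt{\sigma_l}).\label{eq:b2}
\end{align}
\end{lemma}
\begin{proof}
By Fact~\ref{f:lewis}, $\sum_i\hat\tau_i\hat a_i\hat a_i^\top=I$ with $\hat a_i=a_i/|a_i|$. Hence $\sum_i\hat\tau_i=k$ and $\hat\tau_i\le1$. Indices with $|a_i|<1/2$ have total weight at most $n2^{-q}\le1/8$, so $\sum_i\hat\tau_ia_ia_i^\top\succeq\frac14\cdot\frac78I$.

For \eqref{eq:sup}, let $w$ be a unit norming functional of the largest vector $\Delta x_i/\hat t_i$, and let $\theta=(\Delta\hat B^{-1})^\top w$. The left side is $\ip\theta{a_i}^2\le|\theta|^2\le8\sum_l\hat\tau_l\ip\theta{a_l}^2$, and $|\ip\theta{a_l}|\le\|\Delta x_l/\hat t_l\|$.

Now let $c_i=|B\hat B^{-1}\hat a_i|$. Expanding in right singular vectors gives $c_i^2=\sum_l\pi_{il}\sigma_l^2$, where $\pi_{il}\ge0$, $\sum_l\pi_{il}=1$ and $\sum_i\hat\tau_i\pi_{il}=1$. Also,
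\[
\beta(B,t)-\beta(\hat B,\hat t)=\sum_i\hat\tau_i\frac{(c_i/\rho_i)^q-1}{q}-\sum_l\log\sigma_l .
\]
Inequality \eqref{eq:b1} follows from $(x^q-1)/q\ge\log x$ and $\log c_i\ge\sum_l\pi_{il}\log\sigma_l$. Inequality \eqref{eq:b2} follows from $(x^q-1)/q\ge x-1$ and $c_i/\rho_i+\rho_i\ge2\sqrt{c_i}\ge2\sum_l\pi_{il}\sqrt{\sigma_l}$.\qed
\end{proof}

By \eqref{eq:b2}, the function $\min_B\beta(B,\cdot)$ has a supporting hyperplane at every point. It is therefore convex, and so is $\Phi$.

\noindent\textbf{The minimizer.} Let $\Psi^0(B,t)=\sum_it_i/p'+\mu\beta(B,t)$, so that $\Psi^0\le\Psi_\mu$. With $\nu=q/(q+1)$, minimizing over $t$ in closed form gives
\begin{equation}\label{eq:init}
\min_t\frac{\Psi^0(B,t)}{\mu}=\frac1\nu\sum_i\Big|\frac{Bx_i}{p'\mu}\Big|^\nu-\log|\det B|.
\end{equation}
On a sublevel set of $\Psi_\mu$, Fact~\ref{f:lewis} thus confines $B$ to a compact set. This in turn confines $t$ and then $\Theta$, so a minimizer $z^*$ exists. By \eqref{eq:S},
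\begin{equation}\label{eq:opt}
t_i^*(1-\|u_i^*\|^p)/p'=\mu\tau_i^*,\qquad\text{so}\qquad\|u_i^*\|\le1,\quad\mu\tau_i^*\le t_i^*.
\end{equation}
Optimality in $\Theta$ gives $G(\Theta)-G(\Theta^*)+\sum_i\ip{\nabla\varphi(u_i^*)}{r_i-r_i^*}\ge0$. Let $\rho_i=t_i/t_i^*$. Applying \eqref{eq:persp} with $v=u_i^*$ and then \eqref{eq:opt}, we obtain
\begin{equation}\label{eq:Fgap}
F(\Theta,t)-F(\Theta^*,t^*)\ge\mu\sum_i\tau_i^*(\rho_i-1)+\sum_it_iD(u_i,u_i^*).
\end{equation}
Adding $\mu$ times \eqref{eq:b1} or \eqref{eq:b2} yields
\begin{align}
\gap_\mu(z)&\ge\textstyle\sum_it_iD(u_i,u_i^*)+\mu\sum_i\tau_i^*\omega(\rho_i),\label{eq:g1}\\
\gap_\mu(z)&\ge2\mu\textstyle\sum_l\omega(\sqrt{\sigma_l}).\label{eq:g2}
\end{align}

\begin{proof}[of Proposition~\ref{prop:stable}]
The bound on the singular values follows from \eqref{eq:g2} and $\delta\le c_0/q^2$.

Let $d_i=\|r_i-r_i^*\|/t_i^*=\|\rho_iu_i-u_i^*\|$ and $A_i=\rho_iD(u_i,u_i^*)+\omega(\rho_i)$. By \eqref{eq:g1} and $\mu\tau_i^*\le t_i^*$, we have $\sum_i\tau_i^*A_i\le\delta$. We claim that
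\[
A_i\gtrsim\min\{d_i^{\bar p},d_i\}.
\]
Suppose first that $d_i\le1$. If $|\rho_i-1|\ge d_i/2$, then $\omega(\rho_i)\gtrsim d_i^2$. Otherwise $\rho_i\in[\frac12,\frac32]$, $\|u_i\|\le4$ and $\|u_i-u_i^*\|\ge d_i/3$, and \eqref{eq:Dsmall} or \eqref{eq:Dlarge} applies. The case $d_i>1$ follows by scaling, because $A_i$ is a convex function of $(r_i,t_i)$ that vanishes at $(r_i^*,t_i^*)$.

Suppose that $d=\max_id_i\ge1/4$, and let $\mathcal I=\{i:d_i>d/(4\sqrt k)\}$. By \eqref{eq:sup} and $\sum_i\tau_i^*=k$, we have $\sum_{i\in\mathcal I}\tau_i^*d_i^2\ge d^2/16$. For $i\in\mathcal I$, the claim gives $A_i\gtrsim k^{1-\bar p/2}d_i^2/d$. Hence $\delta\gtrsim k^{1-\bar p/2}d$, which is false for small $c_0$. So $d<1/4$.

Finally, let $c_i=|Bx_i|/|B^*x_i|$, so that $c_i^q\in[1/2,2]$. By \eqref{eq:opt},
\[
S_i=(\|r_i\|/t_i^*)^p\rho_i^{-p}+(1-\|u_i^*\|^p)\,c_i^q\rho_i^{-q-1}.
\]
Here $\|r_i\|/t_i^*$ is within $1/4$ of $\|u_i^*\|$. If $\rho_i\ge8$, then $S_i<1/2$. If $\rho_i\le1/16$, then the first term exceeds $2$ when $\|u_i^*\|\ge1/2$, and the second does otherwise.\qed
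\end{proof}

\begin{proof}[of Proposition~\ref{prop:path}]
(a) By \eqref{eq:init} and Fact~\ref{f:lewis}, we can find $(B,t^0)$ with $\Psi^0(B,t^0)\le\min\Psi^0+1$. Put $t_i=t_i^0+\|\Theta^0x_i-y_i\|$. Since $\beta$ decreases in $t$,
\[
\Psi_\mu(\Theta^0,B,t)\le\Psi^0(B,t^0)+f(\Theta^0)\le\min\Psi_\mu+2,
\]
and $2=\delta\mu$.

For the other parts, note that $\omega(\rho)\ge\frac12(\log\rho)_+^2$. By \eqref{eq:b1}, Cauchy--Schwarz and \eqref{eq:g1},
\begin{equation}\label{eq:bdiff}
\beta(B^*,t^*)-\beta(B,t)\le\sum_i\tau_i^*\log\rho_i\le\sqrt{2k\gap_\mu(z)/\mu}.
\end{equation}
(b) Let $g=\gap_{\mu'}(z)/\mu'$. Write $\Psi_{\mu'}=\Psi_\mu-\alpha\mu'\beta$ and apply \eqref{eq:bdiff} at $\mu'$. This gives
\[
g\le(1+\alpha)\delta/4+\alpha\sqrt{2kg}\le3\delta/8+\alpha^2k+g/2=\delta/2+g/2.
\]
(c) By \eqref{eq:Fgap}, $F(\Theta^*,t^*)\le\inf F+k\mu=f^*+k\mu$. By \eqref{eq:bdiff}, $F(\Theta,t)-F(\Theta^*,t^*)\le\delta\mu+\mu\sqrt{2k\delta}\le2k\mu$.\qed
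\end{proof}

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}
\begin{proof}[of Proposition~\ref{prop:slow}]
Balancedness gives $\|u_i\|\le2$, and Proposition~\ref{prop:stable} gives $1+h_i\in[1/8,16]$. Let $\Delta=\Theta^*-\Theta$ and
\[
E_i=\Delta x_i/t_i-h_iu_i=(1+h_i)(u_i^*-u_i).
\]
Then $\|E_i\|\lesssim1$. By \eqref{eq:g1} and \eqref{eq:Dsmall},
\begin{equation}\label{eq:energy}
\sum_it_i\|E_i\|^2+\mu\sum_i\tau_i^*h_i^2\lesssim\gamma.
\end{equation}
Call $i$ \emph{large} if $\|u_i\|\ge1/2$, and \emph{small} otherwise. Let $i$ be small. If $\|u_i^*\|\le3/4$, then $\mu\tau_i^*\gtrsim t_i$ by \eqref{eq:opt}. If not, then $\|E_i\|\gtrsim1\gtrsim|h_i|$. In both cases \eqref{eq:energy} controls $t_ih_i^2$, so
\begin{equation}\label{eq:smallidx}
\sum_{i\ \mathrm{small}}t_ih_i^2\lesssim\gamma.
\end{equation}

\noindent\emph{A projection.} Let $M=\sum_ix_ix_i^\top/t_i$ and $\Pi_{il}=x_i^\top M^{-1}x_l/t_i$. With respect to $|\cdot|_t$, the matrix $\Pi$ is the orthogonal projection onto the vectors $(\ip\theta{x_i}/t_i)_i$, and its Hilbert--Schmidt norm is $\sqrt k$. We also let $\Pi$ act on sequences of vectors in $\R^N$, normed by $(\sum_it_i\|E_i\|^2)^{1/2}$. For $p=2$ its norm is $1$. For $p=1$ it is at most the operator norm of the matrix $(|\Pi_{il}|)$, hence at most $\sqrt k$. By Riesz--Thorin interpolation~\cite{bp}, it is at most $\Lambda$ for $1<p\le2$.

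We also need a pointwise bound. By $t_i\asymp t_i^*\ge\mu\tau_i^*$ and Lemma~\ref{lem:barrier},
\[
M\gtrsim\mu\sum_i\tau_i^*x_ix_i^\top/(t_i^*)^2\gtrsim\mu\,(B^{*\top}B^*)^{-1}.
\]
Since $|B^*x_i|\le t_i^*$, we get $\sum_l\Pi_{il}^2/t_l=x_i^\top M^{-1}x_i/t_i^2\lesssim1/\mu$. By Cauchy--Schwarz, for all $a\in\R^n$ and all $i$,
\begin{equation}\label{eq:row}
\sum_l|\Pi_{il}||a_l|\lesssim|a|_t/\sqrt\mu.
\end{equation}

\noindent\emph{An approximate fixed point.} Define $K_{il}=\Pi_{il}\ip{u_i^\sharp}{u_l}$ for large $i$, and $K_{il}=0$ for small $i$. Then $|K_{il}|\le4|\Pi_{il}|$, so $\|K\|_{\rm HS}\le4\sqrt k$, regardless of $N$. The projection $\Pi$ fixes the sequence $(\Delta x_i/t_i)_i$, and therefore
\[
h_iu_i-\sum_l\Pi_{il}h_lu_l=(\Pi E)_i-E_i.
\]
Let $b=h-Kh$. Pairing the last identity with $u_i^\sharp$ gives $b_i=\ip{u_i^\sharp}{(\Pi E)_i-E_i}$ for large $i$, while $b_i=h_i$ for small $i$. By \eqref{eq:energy}, \eqref{eq:smallidx} and \eqref{eq:row},
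\[
|b|_t\lesssim\Lambda\sqrt\gamma,\qquad\|b\|_\infty\lesssim1.
\]

\noindent\emph{The subspace.} By Fact~\ref{f:range} and Markov's inequality, we can draw an orthogonal projection $\Gamma$ of rank $O(k)$ such that $K_2=K(I-\Gamma)$ has norm at most $1/2$ with probability at least $3/4$. Since $|h|_t^2\lesssim\sum_it_i\le\poly$, some $L=\Ot(1)$ satisfies $2^{-L}|h|_t\le\sqrt\gamma$. Let $V$ be the range of $\sum_{s<L}K_2^sK\Gamma$. Iterating $h=b+K\Gamma h+K_2h$ gives $h=v+e$, where
\[
v=\sum_{s<L}K_2^sK\Gamma h\in V,\qquad e=b+K_2e',\qquad e'=\sum_{s<L-1}K_2^sb+K_2^{L-1}h.
\]
We have $|e'|_t\lesssim\Lambda\sqrt\gamma$, and hence $|e|_t\lesssim\Lambda\sqrt\gamma$. By \eqref{eq:row}, $\|e\|_\infty\lesssim1+|(I-\Gamma)e'|_t/\sqrt\mu\lesssim\Lambda$.

One application of $K$ costs $O(nNk)$ once the vectors $M^{-1}x_i$ are known: form $\sum_la_lu_lx_l^\top$ and evaluate $n$ bilinear forms. The same holds for its adjoint. We use $\Ot(k)$ applications.\qed
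\end{proof}

\begin{proof}[of Theorem~\ref{thm:small}]
\emph{Gain.} Suppose that $\gap_\mu(z)\ge\gamma/4$ and that the decomposition $h=v+e$ holds. Let $\lambda=c/(q\Lambda^2)$ with $c$ small, so that $\pm\lambda e$ and $\lambda v/2$ lie in the box. Put $\chi(s)=\Psi_\mu(\Theta,B,t(1+se))$. Since $\|u_i\|\le2$ and $\mu\tau_i\le2t_i$, we have $\chi''(s)\lesssim q|e|_t^2$ for $|s|\le\lambda$. Thus, for small $c$,
\[
\chi(\lambda)+\chi(-\lambda)\le2\chi(0)+\lambda\gamma/16.
\]
If $\chi(\lambda)\le\chi(0)-\lambda\gamma/16$, then candidate (A) gains this amount. Otherwise $\Phi(t(1-\lambda e))\le\chi(-\lambda)\le\chi(0)+\lambda\gamma/8$. By convexity of $\Phi$, we also have $\Phi(t(1+\lambda h))\le\chi(0)-\lambda\gamma/4$. The midpoint of these two points is $t(1+\lambda v/2)$, so
\[
\Phi\big(t(1+\lambda v/2)\big)\le\chi(0)-\lambda\gamma/16,
\]
and candidate (B) gains this amount. Allowing for negligible errors, the step has gain $\eta=\lambda/32$.

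\emph{Implementation.} Candidate (A) is found by bisection. For (B), take a basis of $V$ that is orthonormal for $|\cdot|$. In these coordinates the feasible set contains a ball of radius $1/(2q)$ and lies in one of radius $\sqrt n$. On it, $\Phi$ varies by at most $\poly$.

At a query $t'$, the weighted solver and Fact~\ref{f:lewis} give $(\Theta',B')$ with $\Psi_\mu(\Theta',B',t')\le\Phi(t')+\xi$, for a negligible $\xi$. At this triple, $F$ and $\sum_i\tau_i$ are at most $\poly$. Hence the function $a\mapsto\Psi_\mu(\Theta',B',t'(1+a))$ has second derivatives at most $\poly$ for $|a|\le1/(2q)$. Let $g$ be its gradient at $0$. The function majorizes $a\mapsto\Phi(t'(1+a))$, so any subgradient $g'$ of the latter at $0$ satisfies
\[
\ip{g'-g}{a}\le\xi+\poly\cdot|a|^2\qquad\text{for }|a|\le1/(2q).
\]
Therefore $|g'-g|\le\poly\cdot\sqrt\xi$, which is negligible. Fact~\ref{f:cut} now applies, with $\Ot(k)$ queries.

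\emph{Total cost.} Here $1/\delta=\Ot(1)$, so there are $\Ot(\sqrt k\,\Lambda^2)$ steps and $\Ot(k^{3/2}\Lambda^2)=\Ot(k^{1/2+2/p})$ queries. Each query costs one weighted problem and $\Ot(nNk+nk^2)$ operations, including its share of the cost of $V$ and of the cutting planes. If $G=0$, the weighted problem consists of $N$ single-target regressions with optimal values at most $\poly$. Fact~\ref{f:reg} solves them in time $\Ot(nNk+Nk^3)$. The last inequality of the theorem uses $k\le n$.\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:large}}\label{app:large}
Let $z$ be balanced with $\gamma/4\le\gap_\mu(z)\le\gamma$. We construct a step whose output is the best triple it encounters, including $z$.

\subsection{The Local Model}
Let $\hat B$ minimize $\beta(\cdot,t)$, with weights $\hat\tau$. We first replace $B$ by a negligibly inaccurate copy of $\hat B$. If this lowers $\Psi_\mu$ by $\gamma/16$, the step has succeeded, so assume that the gap is still at least $3\gamma/16$. Proposition~\ref{prop:stable} applies to both the old $B$ and $\hat B$, so each $\tau_i$ changes by a factor of at most $2$. Now $S_i\in[1/4,4]$, and still $t_i/t_i^*\in[1/16,8]$. We change coordinates in $\R^k$ so that $B=I$. Then $|x_i/t_i|\le2$.

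For $\zeta=(\Delta,h)$, write $\Psi(\zeta)=\Psi_\mu(\Theta+\Delta,B,t(1+h))$ and $g=\nabla\Psi(0)$. By \eqref{eq:S}, the entry of $g$ for $h_i$ is at most $3t_i$ in magnitude. All entries of $g$ are at most $\poly$. Define $E_i=\Delta x_i/t_i-h_iu_i$ and
\[
Q(\zeta)=\sum_i\Big(t_i\sum_j|u_{ij}|^{p-2}E_{ij}^2+\mu\tau_ih_i^2\Big),\qquad P(\zeta)=\sum_it_i\|E_i\|^p.
\]
By \eqref{eq:persp}, the function $F(\Theta+\Delta,t(1+h))$ exceeds its linearization at $0$ by exactly
\begin{equation}\label{eq:excess}
\sum_it_i(1+h_i)\,D\big(u_i+E_i/(1+h_i),\,u_i\big).
\end{equation}
With \eqref{eq:Dlarge} and Taylor's formula for $(1+h_i)^{-q}$, this gives
\begin{equation}\label{eq:upper}
\Psi(\zeta)\le\Psi(0)+\ip g\zeta+O(q)\,(Q+P)(\zeta)\qquad\text{if }\|h\|_\infty\le1/(2q).
\end{equation}

\begin{lemma}\label{lem:comp}
There is $\zeta^\circ$ with $(Q+P)(\zeta^\circ)\le\gamma$, $-\ip g{\zeta^\circ}\ge c_1\gamma$ and $|\zeta^\circ|\le\poly$, where $c_1\in(0,1)$ depends only on $p$.
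\end{lemma}
\begin{proof}
Let $\zeta^*=(\Theta^*-\Theta,h)$ with $t^*=t(1+h)$, so that $1+h_i\in[1/8,16]$. By \eqref{eq:b1},
\[
\beta(B^*,t^*)\ge\beta(\hat B,t)-\sum_i\hat\tau_ih_i+\sum_i\hat\tau_i\,\omega(1+h_i).
\]
Replacing $(\hat B,\hat\tau)$ by $(B,\tau)$ causes negligible error. Combining this with \eqref{eq:excess} and \eqref{eq:Dlarge} gives $-\ip g{\zeta^*}\ge\gamma/8+c\,(Q+P)(\zeta^*)$ for a constant $c>0$. Take $\zeta^\circ=\zeta^*/\max\{1,(Q+P)(\zeta^*)/\gamma\}$. Finally, $\|(\Theta^*-\Theta)x_i/t_i\|\le4$ by Proposition~\ref{prop:stable}. By Lemma~\ref{lem:barrier}, each row of $\Theta^*-\Theta$ then has length $O(\sqrt k)$.\qed
\end{proof}

\begin{lemma}\label{lem:clip}
Let $0<\eta_0\le1$. Given $\zeta$ with $(Q+P)(\zeta)\le2\eta_0\gamma$ and $-\ip g\zeta\ge\eta_0\gamma$, one can decrease $\Psi$ by $\Omega(\eta_0\gamma/q)$ in time $O(nNk)$.
\end{lemma}
\begin{proof}
Let $d_i=\|\Delta x_i/t_i\|\le\|E_i\|+4|h_i|$. By \eqref{eq:sup}, H\"older's inequality and $\mu\tau_i\le4t_i$,
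\[
\max_id_i^2\lesssim\sum_i\tau_i(\|E_i\|^2+h_i^2)\lesssim k^{1-2/p}\delta^{2/p}+\delta\lesssim1.
\]
Let $\mathcal I=\{i:|h_i|>L\}$ for a large constant $L$, and let $i\in\mathcal I$. As $S_i\ge1/4$, either $\mu\tau_i\gtrsim t_i$, or $\|u_i\|\ge1/8$ and hence $\|E_i\|\ge|h_i|/16$. In both cases sample $i$ contributes $\Omega(t_ih_i^2)$ to $Q+P$. Therefore $\sum_{i\in\mathcal I}t_ih_i^2\lesssim\eta_0\gamma$, with a constant independent of $L$.

Obtain $\zeta'$ by setting $h_i=0$ on $\mathcal I$. This changes $\ip g\zeta$ by at most $(3/L)\sum_{\mathcal I}t_ih_i^2$, which is at most $\eta_0\gamma/2$ for large $L$. By H\"older's inequality, each $i\in\mathcal I$ now contributes at most $t_i(\|u_i\|^{p-2}d_i^2+d_i^p)\lesssim t_i$. So $(Q+P)(\zeta')\lesssim\eta_0\gamma$ and $-\ip g{\zeta'}\ge\eta_0\gamma/2$. Apply \eqref{eq:upper} to $(c/q)\zeta'$, for a small constant $c$.\qed
\end{proof}

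\subsection{Sparsifying the $p$-th Power Term}
Suppose that vectors $b_i\in\R^d$ are in \emph{approximate Lewis position}. By this we mean that $\sum_iw_i\hat b_i\hat b_i^\top$ is within a factor $2$ of $I$, where $w_i=|b_i|^p$ and $\hat b_i=b_i/|b_i|$. Then $\sum_iw_i\in[d/2,2d]$, and H\"older's inequality gives
\begin{equation}\label{eq:basis}
d^{1-p/2}|\theta|^p\lesssim\sum_i|\ip{b_i}\theta|^p\le2|\theta|^p.
\end{equation}
By Fact~\ref{f:lewis}, any function $\|C\theta\|^p$ of $d$ variables can therefore be replaced, up to a factor $d^{O(1)}$, by one with at most $d$ rows. If $C$ has a kernel, we first restrict to its row space.

\begin{lemma}\label{lem:P}
In time $\Ot(k^{O(1)}nN)$ one can draw a set $S$ of $O(k\log2k)$ samples and a matrix $C_p$ with $O(k^{O(1)}(n+N))$ nonzeros. Each row of $C_p$ involves $h_S$ and at most one other block. With probability at least $0.7$, the function $\tilde P(\zeta)=\|C_p\zeta\|^p$ satisfies $P\le\tilde P\le\poly\cdot P$ everywhere and $\tilde P(\zeta^\circ)\le\kappa\gamma$, where $\kappa=O(k^{O(1)})$.
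\end{lemma}
\begin{proof}
Let $b_i=t_i^{1/p-1}x_i$, $v_i=t_i^{1/p}u_i$ and $e_i=\Delta b_i-h_iv_i$, so that $P=\sum_i\|e_i\|^p$. Within this proof we change coordinates so that the $b_i$ are in approximate Lewis position. This only mixes entries within each row of $\Delta$.

Draw a multiset $S$ of $s=O(k\log2k)$ independent indices, with probabilities proportional to $w_i$. Let $Z(\zeta)=\frac1s\sum_{l\in S}\|e_l\|^p/w_l$, whose expectation is at most $2P(\zeta)$. Each of the following holds with probability at least $0.9$, by the matrix Chernoff bound, Markov's inequality and a union bound, respectively:
\[
\frac1s\sum_{l\in S}\hat b_l\hat b_l^\top\succeq\frac I{8k},\qquad Z(\zeta^\circ)\le20\gamma,\qquad\min_{l\in S}w_l\ge\frac1{20ns}.
\]
Assume all three. The last gives $Z\le\poly\cdot P$ everywhere.

Let $\Delta_0$ minimize $\sum_{l\in S}|\Delta_0b_l-h_lv_l|^2/|b_l|^2$. It is a linear function of $h_S$. Row $j$ of $\Delta-\Delta_0$ is the least squares fit of the numbers $e_{lj}/|b_l|$ on the vectors $\hat b_l$, $l\in S$. Its squared length is thus at most $\frac{8k}s\sum_{l\in S}e_{lj}^2/|b_l|^2$. By Jensen's inequality,
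\[
P_1\triangleq\sum_j|(\Delta-\Delta_0)_j|^p\le(8k)^{p/2}Z.
\]
Define the linear functions $\ell_i=\ip{v_i^\sharp}{\Delta_0b_i}$ of $h_S$, and let
\[
P_2=\sum_i\|v_i\|^p|\ell_i-h_i|^p,\qquad P_3=\sum_i\|\Delta_0b_i-\ell_iv_i\|^p.
\]
We decompose
\[
e_i=(\Delta-\Delta_0)b_i+(\ell_i-h_i)v_i+(\Delta_0b_i-\ell_iv_i).
\]
By \eqref{eq:basis}, $\sum_i\|(\Delta-\Delta_0)b_i\|^p\le2P_1$, so $P\lesssim P_1+P_2+P_3$. Conversely, $(\ell_i-h_i)v_i$ is the image of $\Delta_0b_i-h_iv_i$ under the projection $y\mapsto\ip{v_i^\sharp}yv_i$, whose norm is at most $1$. Hence
\[
P_2+P_3\lesssim\sum_i\|\Delta_0b_i-h_iv_i\|^p\lesssim P+P_1.
\]
In $P_1$, replace the Euclidean norms by $\ell_p$ norms. The function $P_3$ depends on at most $s$ variables, so we can replace it by one with at most $s$ rows. Both changes cost factors $O(k^{O(1)})$. After scaling the sum of the three terms, we obtain $P\le\tilde P\lesssim k^{O(1)}(P+Z)$, with at most $kN+n+s$ rows of the stated form.\qed
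\end{proof}

\subsection{Completing the Proof}
\begin{proof}[of Proposition~\ref{prop:sparse}]
The form $Q$ is a sum of $nN+n$ squares. Each involves one block $h_i$ and at most one block $\Delta_j$, with coefficients at most $\poly$. Choose $U=\poly$ large enough for Fact~\ref{f:sample} and so that $|\zeta^\circ|^2/U\le\gamma$. That fact gives $\tilde Q(\zeta)=|C_2\zeta|^2+|\zeta|^2/U$, with $\Ot(n+kN)$ rows, such that $Q\le2\tilde Q$ and $\tilde Q(\zeta^\circ)\le4\gamma$. The linear systems it needs are mixed problems with $C_p=0$.

Take $\tilde P$ from Lemma~\ref{lem:P}. Its coefficients are at most $\poly$, because $\tilde P\le\poly\cdot P$. If this bound on the coefficients fails, we abandon the step. Let $J(\zeta)=\ip g\zeta+\tilde Q(\zeta)+\tilde P(\zeta)$. For $\lambda\in[0,1]$,
\[
J(\lambda\zeta^\circ)\le-\lambda c_1\gamma+\lambda^2(\kappa+4)\gamma.
\]
Hence $\min J\le-2\eta_0\gamma$, where $\eta_0=c_1^2/(8\kappa+32)$. Solving the mixed problem gives $\zeta$ with $J(\zeta)\le-\eta_0\gamma$, and so
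\[
-\ip g\zeta\ge\eta_0\gamma+\tfrac12(Q+P)(\zeta).
\]
After division by $\max\{1,(Q+P)(\zeta)/(2\eta_0\gamma)\}$, this vector satisfies the assumptions of Lemma~\ref{lem:clip}. The step thus gains $\Omega(\eta_0\gamma/q)$ with probability at least $1/2$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:large}]
Alg.~\ref{alg:path} makes $\Ot(k^{O(1)})$ steps, so it remains to solve one mixed problem. Let $m=\min\{n,N\}$. If $N\le n$, call $(\Delta,h_S)$ the outer variables. Otherwise, call $h$ the outer variables. In both cases there are $\Ot(km)$ of them. Once they are fixed, $J$ splits into independent problems over the remaining blocks, each of dimension at most $k$.

The function $J$ is $(2/U)$-strongly convex, and it is $\poly$-smooth on balls of radius $\poly$. In particular, its minimizer and all partial minimizers that we need lie in such balls. By Fact~\ref{f:cut}, the block problems can be solved to negligible error in total time $\Ot(k^{O(1)}(n+N))$. By strong convexity and smoothness, this gives the value and gradient of the partially minimized function up to negligible error. Applying Fact~\ref{f:cut} to the outer variables then takes time $\Ot(k^{O(1)}(m(n+N)+m^3))$, and $m(n+N)\le2nN$.\qed
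\end{proof}

\section{Proof of Theorem~\ref{thm:equiv}}\label{app:equiv}
Clearly (ii) implies (i).

\subsection{From (iii) to (ii)}
By Proposition~\ref{prop:sparse}, it suffices to reduce a mixed problem to sparse $\ell_p$ regression with comparably many nonzeros. Complete the square in $\ip g\zeta+|\zeta|^2/U$. Up to a constant, $J$ is then $\|C_p\zeta\|^p$ plus a sum of squares of affine forms. Replace each square $x^2$ by
\[
\chi_R(x)=\frac{|R+x|^p+|R-x|^p-2R^p}{p(p-1)R^{p-2}}.
\]
Up to a constant, the new objective has the form $\|A\zeta-b\|^p$, with at most twice as many nonzeros. We have $\chi_R(x)\ge x^2/2$ for all $x$, and $\chi_R(x)=x^2(1+O(x^2/R^2))$ for $|x|\le R/2$. At near-minimizers of either objective, all the affine forms are therefore bounded by a polynomial independent of $R$. At such points the two objectives differ negligibly once $R=\poly$ is large. The rows that come from $|\zeta|^2/U$ ensure that $|A\zeta|\ge|\zeta|/\poly$. This proves (ii).

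\subsection{From (i) to (iii)}
Let $(A,b,U)$ be an instance of sparse regression, with optimal value $\mathrm{OPT}\le U^2$. In this subsection $\poly$ means $U^{O(1)}$. A minimizer $z^*$ satisfies $|z^*|\le\poly$. We build an instance of Prob.~\eqref{eq:problem} with $k=2$ and $n,N=O(m)$.

\noindent\textbf{Wires.} Let $\theta_j\in\R^2$ be row $j$ of $\Theta$. A \emph{wire} is a constraint
\[
\ip x{\theta_j}=c\,\ip x{\theta_{j'}},\qquad j\ne j',\quad1\le|c|\le\poly,
\]
with $x\in\{(1,0),(0,1),(1,1),(1,-1)\}$. Let $u\in\R^N$ be the $\ell_p$ unit vector supported on $\{j,j'\}$ with $u_j=cu_{j'}$ and $u_{j'}>0$. For a parameter $R\ge1$, we represent the wire by two samples, with features $R^{p/2}x$ and responses $\pm R^{p/2+1}u$. With $e=\Theta x$, their total loss is the constant $2R^{p/2+1}$ plus
\[
H=R^{p/2}\big(\|e+Ru\|+\|e-Ru\|-2R\big)\ge0.
\]

\begin{lemma}\label{lem:wire}
If the wire holds and $\|e\|\le R/2$, then $H\lesssim\|e\|^pR^{1-p/2}$. Conversely, if $H\le R^{p/2}$, then $|e_j-ce_{j'}|^2\le\poly\cdot HR^{1-p/2}$, where the polynomial does not depend on $R$.
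\end{lemma}
\begin{proof}
Write $e=su+e_\perp+e_{\rm out}$. Here $s=\ip{u^\sharp}e$, the vector $e_\perp$ is supported on $\{j,j'\}$ with $\ip{u^\sharp}{e_\perp}=0$, and $e_{\rm out}$ vanishes on $\{j,j'\}$. By symmetry, assume $s\ge0$.

If the wire holds, then $e_\perp=0$. Since $s\le\|e\|\le R/2$,
\[
\|e\pm Ru\|=\big((R\pm s)^p+\|e_{\rm out}\|^p\big)^{1/p}\le R\pm s+O(\|e\|^pR^{1-p}).
\]
This gives the first claim.

For the second, let $T=R+s$ and $\xi=\|Tu+e_\perp\|-T\ge0$. We have $\|e+Ru\|\ge T+\xi$ and $\|e-Ru\|\ge|R-s|$. Hence
\[
\xi+2(s-R)_+\le HR^{-p/2}\le1,
\]
so $\xi\le1$ and $R\le T\le3R$. Let $u_{\min}=\min\{|u_j|,|u_{j'}|\}\ge1/\poly$. Since $\ip{u^\sharp}{e_\perp}=0$, the bound \eqref{eq:Dlarge} gives
\[
(Tu_{\min})^{p-2}|e_\perp|^2\lesssim(T+\xi)^p-T^p\lesssim\xi T^{p-1}.
\]
Thus $|e_\perp|^2\le\poly\cdot HR^{1-p/2}$. Finally, $|e_j-ce_{j'}|\le(1+|c|)|e_\perp|$.\qed
\end{proof}
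Both bounds tend to $0$ polynomially in $R$, because $p>2$.

\noindent\textbf{The circuit.} Write each nonzero entry of $A$ as a sum of two numbers with magnitudes in $[U,3U]$. Each entry of $Az$ is then computed from $0$ by additions of the form $\sigma'=\sigma+cz_l$, and there are at most $2m$ additions in total. We use the following targets and wires, where $L=\poly$ is fixed below.
\begin{enumerate}
\item Two \emph{ground} targets $o,o'$ are joined by four wires, with $x\in\{(1,0),(0,1)\}$ and $c=\pm1$. These force $\theta_o=\theta_{o'}=0$.
\item There is one target for each variable $z_l$ and for each partial sum, and one \emph{output} target for each row of $A$. A wire to $o$ with $x=(0,1)$ forces the second coordinate of each to vanish. The first coordinate stores its value, and $o$ serves as the empty sum.
\item Each addition $\sigma'=\sigma+cz_l$ has a \emph{gate} target $g$ and three wires:
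\[
\theta_{g1}+\theta_{g2}=2(\theta_{\sigma1}+\theta_{\sigma2}),\quad
\theta_{g1}-\theta_{g2}=2c(\theta_{z_l1}-\theta_{z_l2}),\quad
\theta_{\sigma'1}=\theta_{g1}.
\]
\item A wire with $x=(1,0)$ sets each output to $L$ times the last partial sum of its row.
\end{enumerate}
We add one last sample, with features $(1/L,0)$ and a response equal to $b$ on the outputs and $0$ elsewhere. Let $f_0$ be its loss. Then $f=\mathrm{const}+f_0+\sum H$, where the sum is over all wires and the constant is known.

\noindent\textbf{Correctness.} Let $\xi=1/(4U)$. The vector $z^*$ extends to a matrix $\Theta$ that satisfies all wires. Its entries outside the outputs are bounded by a polynomial independent of $L$. Fix $L=\poly$ so large that $f_0(\Theta)\le\mathrm{OPT}+\xi/2$. By Lemma~\ref{lem:wire}, $\sum H\le\xi/2$ at this point once $R=\poly$ is large. Hence
\[
f^*\le\mathrm{const}+\mathrm{OPT}+\xi .
\]

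Conversely, let $\Theta$ satisfy $f(\Theta)\le f^*+\xi$. Then $f_0\le\mathrm{OPT}+2\xi$, and $H\le U^2+1$ for every wire. By Lemma~\ref{lem:wire}, every wire holds up to an error $\eta\le\poly\cdot R^{(2-p)/4}$. Read $z$ off the first coordinates of the variable targets. Each addition is then correct up to $O(U\eta)$, so each output, divided by $L$, equals the corresponding entry of $Az$ up to $O(mU\eta)$. Taking $R=\poly$ large enough gives
\[
\|Az-b\|\le f_0(\Theta)+\xi\le\mathrm{OPT}+3\xi\le\mathrm{OPT}+1/U.
\]
Since $f^*\le\poly$, relative accuracy $\eps=1/\poly$ suffices to find such a $\Theta$. The instance can be written down in time $O(m^2)$, so (i) implies (iii).\qed

\end{document}
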